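# Learning with Abstract Actions When the Markov States Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning controllers into the actions of a semi-Markov decision process (SMDP) requires the Markov property only where control changes hands. This paper shows that a learner need not be told where the property holds. We consider an episodic environment with arbitrary dependence on history, seen through $n$ labels, and finite state controllers with $K$ machine states, any of which can be entered at a label. An unknown subset of the labels is Markov: such a label and a machine state determine the distribution of all later labels, machine states and the outcome. If each label belongs to one of $H$ steps, a polynomial-time algorithm uses $\tilde O(H^8nK/\epsilon^2)$ episodes to find, with high probability, a mixture of policies that is at most $\epsilon$ worse than the optimal policy of the SMDP on the Markov labels. Nothing is assumed about the other labels or the hidden state space. The dependence on $n$, $K$ and $\epsilon$ is optimal up to logarithms, even when every label is Markov. The guarantee extends to approximately Markov labels. For exactly Markov labels, a second algorithm competes with policies that switch controllers at most $D$ times, using a number of episodes polynomial in $D$ and only polylogarithmic in the expected episode length.

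## 1 Introduction

The guarantees of reinforcement learning usually rest on the Markov property, and state descriptions detailed enough to have this property are often too numerous to use. Temporal abstraction offers a way around the problem. Parr (1998) showed that many hierarchical methods share one step, in which a finite state controller becomes an action of an SMDP; see also Sutton, Precup, and Singh (1999). After this step, only the states at which controllers are chosen need to be Markov. The agent can cross a long stretch of indistinguishable states by letting a controller run.

Someone must still say which states those are. Parr identified the selection of abstract actions, and their interaction with state abstraction, as central open issues. He also observed that *iterative* methods, which revise their abstract actions as they go, had not been applied to reinforcement learning. These issues meet in one question. Given a coarse view of the world in which some observations are Markov and others are not, can an agent efficiently learn to do as well as if it had been handed the right SMDP?

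The obvious approaches fail. Treating every observation as a state can produce a poor policy whose execution never contradicts the agent's model. The Markov observations cannot be identified, because a violation may appear only after a very rare history. Methods that choose among candidate state representations pay polynomially in the number of candidates (Maillard, Munos, & Ryabko 2011; Ortner et al. 2019), and here there is a candidate for every subset of the observations.

This paper answers the question affirmatively for episodic problems, when a Markov observation is one that makes the whole observed future independent of the past. The main idea is a certificate. Start a controller, never interrupt it, and add up the temporal difference errors of the current model along the way. There are only $nK$ such experiments. If each has mean near zero, then the model's value is an approximate upper bound on the value of the true SMDP, whichever subset of the model's states that SMDP uses. An iterative method built on this certificate runs in polynomial time and, for a fixed number of steps per episode, has the optimal sample complexity of an ordinary MDP up to logarithms.

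Section 2 describes the model and Section 3 defines the SMDP hidden inside it. Section 4 proves the certificate. Section 5 presents the learning algorithm and extends it to approximately Markov observations and to very long abstract actions. The paper ends with a discussion of limitations and open problems.

## 2 Labeled Processes

A *labeled process* has a set $\mathcal S$ of $n$ *labels* and a set $\mathcal A$ of $K$ *actions*. At step $h$ of an episode, the environment emits a label $s_h$ and a *default action* $d_h$, and the agent chooses an action $a_h$. The agent *overrides* if $a_h\ne d_h$. The episode ends when the environment emits one of the terminal symbols *win* and *lose*.

The distribution of each emission may depend in any way on the history of the episode. Emissions may also carry side observations, which our algorithms ignore. The environment is reset between episodes. The first emission is always the same, and its label $s_1$ occurs at no other step. The value $J(\pi)$ of a policy, which may be randomized and depend on history, is its probability of winning.

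The process has *depth* $H$ if $\mathcal S$ is partitioned into $\mathcal S_1,\dots,\mathcal S_H$ and $s_h$ always lies in $\mathcal S_h$. An episode then has at most $H$ steps. We assume depth $H$ until Section 5.4.

This model contains the usual setting for temporal abstraction. Take an MDP of any size, with rewards in $[0,1]$ and discount factor $\beta$, and attach labels to some of its states. Many states may share a label. Take a collection of stochastic finite state controllers, with some fixed behavior after a stop state, and let $\mathcal A$ be the set of all their machine states. A step of the labeled process occurs at the start and whenever a labeled state is reached. The default is the current machine state, and an override transfers control to another one. After each primitive action, end the episode with probability $1-\beta$, and in that case win with probability equal to the reward. Then $J$ is $1-\beta$ times the discounted return. Appending the step number to each label and stopping after $H=O(\log(1/\epsilon)/(1-\beta))$ steps gives a process of depth $H$. This multiplies $n$ by $H$ and changes values by at most $\epsilon$.

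As an example, consider a robot in a room with three doors and one controller for each. The first two doors lead to corridors that look alike and share the label $c$. In the first corridor, the first controller wins and the others lose. In the second corridor every controller loses. The third door wins immediately with probability $2/3$. Under uniformly random exploration, Q-learning on the labels converges to the value $1/2$ for $c$, and so prefers the third door. Its prediction for this policy is exactly right. Yet starting the first controller and leaving it alone wins with certainty.

## 3 Hidden Semi-Markov Decision Processes

A *pair* is an element of $\mathcal S\times\mathcal A$. Given a history that ends with the emission at step $h$, the *run* of action $a$ is the sequence

$$(s_h,a),\ (s_{h+1},d_{h+1}),\ (s_{h+2},d_{h+2}),\ \dots,\ \text{terminal symbol}$$

obtained by taking $a$ and then accepting every default.

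A label $b$ is *$\alpha$-Markov* if for each $a$ there is a distribution $\nu_{b,a}$ such that, after every history ending at $b$, the distribution of the run of $a$ is within total variation distance $\alpha$ of $\nu_{b,a}$. It is *Markov* if this holds with $\alpha=0$. Let $B_\alpha$ be the set of $\alpha$-Markov labels. It always contains $s_1$. In the MDP setting above, any label attached to just one state is Markov.

For a set $B$ of labels, let $J^*(B)$ be the supremum of $J(\pi)$ over policies that override only at labels in $B$. If each controller runs until the next label in $B_0$, the result is an SMDP with state set $B_0$, and $J^*(B_0)$ is its optimal value. This is the value we want to match. In the example, $B_0=\{s_1\}$ and $J^*(B_0)=1$.

We cannot hope to match the best assignment of actions to *all* labels. With one label per step and one secret winning sequence, that takes on the order of $K^H$ episodes (Krishnamurthy, Agarwal, & Langford 2016).

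A direct search for the best places to interrupt a controller also meets an obstacle. Draw an example $(x,y)\in\{0,1\}^H\times\{0,1\}$ from some distribution, show the labels $(h,x_h)$ in turn, and let the default run win if $y=1$. Add an action that quits and wins with probability $1/2$. Any policy defines a classifier, which predicts $1$ when the policy never quits, and the value of the policy is $(1+\Pr[y=1]-\text{error})/2$. Quitting on a set of labels corresponds to a conjunction. Matching the best set therefore amounts to agnostic learning of conjunctions, and a polynomial-time method for this would learn DNF formulas (Kearns, Schapire, & Sellie 1994). Our method avoids this search by using the fact that a Markov label also erases the past when the controller is *not* interrupted there.

## 4 From runs to certificates

A *plan* consists of the following:

- A set $C$ of *trusted* labels, containing $s_1$.
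- A set $U\subseteq C\times\mathcal A$ of *unknown* pairs. The other pairs in $C\times\mathcal A$ are *known*.
- A bonus $\rho:C\to[0,2]$, equal to $2$ at any label that has an unknown pair.
- Nonnegative values $Q$ on $C\times\mathcal A$, equal to $1$ on $U$.

Put $V(\text{win})=1$, $V(\text{lose})=0$ and $V(s)=\rho(s)+\max_aQ(s,a)$ for $s\in C$. We require $V\le 3H$. The plan's *greedy policy* $\hat\pi$ takes a maximizing action at trusted labels and accepts the default elsewhere.

Consider a trajectory of executed pairs, either a whole episode or a run. A pair in it is *scored* if it is known and no unknown pair precedes it. Its *successor* is the next trusted label or terminal symbol. The *residual sum* of the trajectory is

$$\Delta=\sum_{z\text{ scored}}\big(V(\text{successor of }z)-Q(z)\big).$$

Writing $M=3H^2$, we have $|\Delta|\le M$. For an $\alpha$-Markov label $b$, let $G(b,a)$ be the mean of $\Delta$ over a run drawn from $\nu_{b,a}$. Note that $G(b,a)=0$ if $(b,a)$ is unknown.

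**Theorem 1** *Fix a plan for a process of depth $H$.*

*(a) The greedy policy satisfies*

$$V(s_1)-J(\hat\pi)\le-\mathbb E_{\hat\pi}\Delta+\tfrac32\,\mathbb E_{\hat\pi}\sum_{h:\,s_h\in C}\rho(s_h).$$

*(b) Suppose that $B_\alpha\subseteq C$, and let $\pi$ override only in $B_\alpha$. Let $I_h$ indicate that $s_h\in B_\alpha$ and that no unknown pair was executed before step $h$. Then*

$$J(\pi)-V(s_1)\le \mathbb E_\pi\sum_h I_h\Big(G(s_h,a_h)-\mathbf 1_{h>1}\,G(s_h,d_h)-\rho(s_h)\Big)+4\alpha HM.$$

**Proof** Let $z_1,\dots,z_m$ be the scored pairs of an episode, with labels $x_1,\dots,x_m$. Let $x_{m+1}$ be the label of the first unknown pair, or the terminal symbol if there is no such pair. Then $x_1=s_1$ and $x_{k+1}$ is the successor of $z_k$, so

$$\Delta=V(x_{m+1})-V(s_1)+\sum_{k=1}^m\big(V(x_k)-Q(z_k)\big).\tag{1}$$

Under $\hat\pi$, the $k$th term of the sum equals $\rho(x_k)$. If $x_{m+1}$ is not terminal, then $V(x_{m+1})=3=\frac32\rho(x_{m+1})$. Hence $\Delta\le\mathbf 1_{\rm win}-V(s_1)+\frac32\sum_{h:\,s_h\in C}\rho(s_h)$, which proves (a).

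Under any policy, the $k$th term is at least $\rho(x_k)$. If $x_{m+1}$ is not terminal, then $V(x_{m+1})\ge1+\rho(x_{m+1})$. Hence

$$\Delta\ge\mathbf 1_{\rm win}-V(s_1)+\sum_hI_h\,\rho(s_h).\tag{2}$$

To bound $\mathbb E_\pi\Delta$, let $\pi^h$ follow $\pi$ for $h$ steps and accept all later defaults, so that $\pi^H=\pi$. An episode of $\pi^1$ is a single run. Thus $\mathbb E_{\pi^1}\Delta\le\mathbb E_\pi G(s_1,a_1)+2\alpha M$.

For $h>1$, couple $\pi^h$ and $\pi^{h-1}$ through the emission at step $h$. If the episode has ended or $s_h\notin B_\alpha$, they behave identically afterwards. If an unknown pair has already been executed, their residual sums agree. In the remaining case $I_h=1$. Since $s_h$ is trusted, the successors of all earlier scored pairs have already appeared. The rest of $\Delta$ is the residual sum of the run of $a_h$ under $\pi^h$, and of the run of $d_h$ under $\pi^{h-1}$. The conditional means of these two sums are within $2\alpha M$ of $G(s_h,a_h)$ and $G(s_h,d_h)$. Therefore

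$$\mathbb E_{\pi^h}\Delta-\mathbb E_{\pi^{h-1}}\Delta\le\mathbb E_\pi\big[I_h\big(G(s_h,a_h)-G(s_h,d_h)\big)\big]+4\alpha M.$$

Summing over $h$ and using (2) proves (b). ■

The error that the model accumulates between two Markov labels cannot be measured directly, because we do not know where that segment ends. The theorem expresses it as the difference between two complete runs. Both can be measured without knowing $B_\alpha$. In the example, the run of the first controller has residual sum $1/2$ under the values found by Q-learning, and so exposes their mistake.

The residual sum is the correction used in off-policy Q($\lambda$) with $\lambda=1$ (Harutyunyan et al. 2016). Allen et al. (2024) detect partial observability by comparing returns for different values of $\lambda$. What Theorem 1 adds is a bound on the loss against an SMDP whose state set is unknown.

## 5 Using certificates

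Three difficulties remain. A large residual sum does not say which label is at fault. The plan keeps changing, so old measurements cease to apply. Finally, the agent can start a run only at a label that it manages to reach.

### 5.1 An iterative method

The algorithm addresses the first difficulty by keeping a score for each pair. It addresses the second by storing runs *sealed*: a run is recorded, but the learner does not read it until it is used, and uses it only once. It addresses the third with prices. An auditor buys sealed runs in order to find errors in the model, and the prices serve as exploration bonuses for the planner.

Fix a number of rounds $T$, a failure probability $\delta\in(0,1)$ and a number $\Lambda$ with

$$\Lambda\ge\ln(8nKT/\delta),\qquad T\ge nK\Lambda.$$

Set $\eta=\sqrt{nK\Lambda/T}\le1$. We will often use $\Lambda>2$ and $nK\Lambda/\eta=\eta T$.

For each pair $z$ the algorithm keeps:

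- A distribution $p_z$ over labels of later steps and terminal symbols, initially uniform.
- A score $X_z$ and a count $N_z$, initially zero.
- A queue of sealed runs, of length $\ell_z$, initially empty.
- A reserve level $R_z$, initially $1$.

The *price* of $z$ is $\phi(z)=f(\ell_z-R_z)$, where $f(x)=\min\{1,\max\{0,1-\eta x\}\}$.

```
Trust every label; mark every pair unknown
Repeat T times
  Plan     solve the model, with prices as bonuses
  Collect  add a sealed run to a queue
  Audit    choose a sign and a trajectory to examine
  Update   adjust the models and scores along it
  Revise   change the trusted and unknown sets
Return the uniform mixture of the T greedy policies
```

The mixture draws one of the policies at the start of an episode. The five steps are as follows.

*Plan.* Put $\rho(s)=2\max_a\phi(s,a)$. Working backwards from step $H$, put $Q(z)=1$ for unknown $z$ and $Q(z)=\sum_xp_z(x)V(x)$ for known $z$, taking $V=0$ at untrusted labels. This is a plan: $V\le1+2H$, and unknown pairs always have $\ell_z<R_z$ and hence price $1$. The plan and the prices stay fixed for the round.

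*Collect.* Draw $h$ uniformly from $\{1,\dots,H\}$ and follow $\hat\pi$ until the emission at step $h$. If this is a trusted label, take an action $a$ maximizing $\phi(s_h,a)$, accept all later defaults, and add the sealed run to the queue of $(s_h,a)$.

*Audit.* A bandit algorithm, specified below, chooses one of $2nK+2$ arms.

- The *idle* arm does nothing and pays $0$.
- The *greedy* arm executes a new episode with $\hat\pi$, sets $\sigma=-1$ and pays $-\Delta$.
- For each pair $z$ and sign $\sigma=\pm1$ there is an arm $(z,\sigma)$. If $z$ is known, it removes and opens the oldest run in the queue of $z$, and pays $\sigma\Delta-\phi(z)$. Otherwise it acts as the idle arm.

*Update.* For each scored pair $z$ of the audited trajectory, with successor $y$, add $\sigma(V(y)-Q(z))$ to $X_z$ and add $1$ to $N_z$. Multiply each $p_z(x)$ by $\exp(\sigma\eta V(x)/(3H))$ and normalize. Then mix in the uniform distribution with weight $1/T$.

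*Revise.* Permanently stop trusting any label other than $s_1$ that has a pair $z$ with

$$X_z>3H\,\big(2\eta N_z+3H\Lambda/\eta\big).\tag{3}$$

If a known pair has an empty queue, mark it unknown and double $R_z$. If an unknown pair has $\ell_z\ge R_z$, mark it known.

The auditor is Exp4.P (Beygelzimer et al. 2011), which has the following guarantee. Suppose there are $m$ arms, payoffs in $[0,1]$ that may depend on past play, and $E$ experts, one of which recommends the uniform distribution. If $\ln(E/\delta')\le mT$, then with probability $1-\delta'$ its total payoff is at most $6\sqrt{mT\ln(E/\delta')}$ below that of the best expert. Besides the uniform expert, we supply one expert for each arm and each interval of rounds. It plays that arm during the interval and idles otherwise.

**Theorem 2** *There is an absolute constant $c$ such that the following holds for every labeled process of depth $H$. The algorithm uses at most $2T$ episodes and a number of arithmetic operations polynomial in $n$, $K$, $H$ and $T$. With probability at least $1-\delta$, it returns a policy of value at least*

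$$J^*(B_\eta)-c\,H^4\,\eta\ln T.$$

*In particular, $\tilde O(H^8nK/\epsilon^2)$ episodes suffice for value at least $J^*(B_0)-\epsilon$.*

Here $\tilde O$ hides powers of $\log(nKH/(\epsilon\delta))$. On the order of $nK/\epsilon^2$ episodes are necessary even when all labels are Markov and $H=2$. This follows from the standard construction in which a random label selects one of many bandit problems (Dann & Brunskill 2015).

### 5.2 Analysis

Write $B=B_\eta$, and let a subscript $t$ refer to the plan and prices of round $t$. A sealed run affects nothing until it is opened. We may therefore regard its episode as suspended when the run begins and resumed when it is opened. This does not change the distribution of anything the learner sees.

**Lemma 1** *With probability at least $1-\delta/4$, every label in $B$ remains trusted throughout, and the final scores satisfy $\sum_zX_z\le6M\eta T$.*

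**Proof** Fix $z=(b,a)$ with $b\in B$. At its $k$th update, let $\sigma_k$ be the sign, $y_k$ the successor and $p_k$ the model before the update. Put $g_k=\sigma_kV/(3H)$, a function whose range has width at most $1$. Let $u_k$ be the distribution under $\nu_{b,a}$ of the first currently trusted label or terminal symbol after $b$. After $N$ updates,

$$\frac{X_z}{3H}=\sum_{k\le N}\big(g_k(y_k)-u_k\cdot g_k\big)+\sum_{k\le N}(u_k-p_k)\cdot g_k.\tag{4}$$

When $z$ is executed in the audited trajectory, both $g_k$ and the fact that $z$ is scored are already determined. Defaults are then accepted until the successor appears. The conditional distribution of $y_k$ is thus within $\eta$ of $u_k$, and each term of the first sum has conditional mean at most $\eta$.

Let $Z_N$ be the first sum with these conditional means subtracted. By Hoeffding's lemma, $\exp(4\eta Z_N-2\eta^2N)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-\Lambda}$ the first sum is at most $\frac32\eta N+\Lambda/(4\eta)$ for all $N$.

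For the second sum, the update rule, Hoeffding's lemma and $\ln(1-1/T)\ge-2/T$ give

$$u_k\cdot(\ln p_{k+1}-\ln p_k)\ge\eta\,(u_k-p_k)\cdot g_k-\eta^2/8-2/T.$$

Every entry of $\ln p_k$ lies in $[-\Lambda,0]$. The trusted set only shrinks, so the successor of $b$ in any fixed run changes at most $H-1$ times. The total variation distances between consecutive $u_k$ therefore add up to at most $H-1$. Summation by parts bounds the sum of the left sides by $H\Lambda$. Since $N\le T$, the second sum in (4) is at most $\eta N/8+(H\Lambda+2)/\eta$.

Together the two bounds show that (3) never holds for $z$. A union bound over at most $nK$ pairs proves the first claim.

On this event, any pair that satisfies (3) is never scored again. One update adds at most $3H$, so every final score exceeds the right side of (3) by at most $3H$. As $\sum_zN_z\le HT$,

$$\sum_zX_z\le3H\big(2\eta HT+3H\,nK\Lambda/\eta+nK\big)\le6M\eta T.\qquad■$$

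Let $P$ be the sum of the prices of all opened runs, and put $W=62M\eta T$.

**Lemma 2** *On the event of Lemma 1, outside a further event of probability at most $\delta/2$, we have $P\le W$ and*

$$\sum_{t}-\mathbb E_{\hat\pi_t}\Delta_t\le W.\tag{5}$$

*Moreover, for every $z\in B\times\mathcal A$, sign $\sigma$ and interval $\mathcal I$ of rounds,*

$$\sum_{t\in\mathcal I}\big(\sigma G_t(z)-\phi_t(z)\big)\le W.\tag{6}$$

**Proof** Just before each audit, imagine drawing a payoff independently for every arm from its conditional distribution given the past. The draw for the chosen arm is the one that takes place, and the others are discarded.

Payoffs lie in an interval of width $3M$. There are at most $4nK$ arms and at most $4nKT^2+1$ experts. Taking $\delta'=\delta/4$, we have $\ln(E/\delta')\le2\Lambda\le mT$. The auditor's regret is then at most $18M\sqrt{8nKT\Lambda}\le51M\eta T$, except with probability $\delta/4$.

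The auditor's total payoff is exactly $\sum_zX_z-P$. By Lemma 1, the payoff of any arm over any interval is therefore at most $57M\eta T-P$. The idle arm gives $P\le W$.

By the Azuma–Hoeffding inequality, the conditional means of an arm over an interval exceed its payoffs by more than $3M\sqrt{T\Lambda}\le3M\eta T$ with probability at most $e^{-2\Lambda}$. The union over arms and intervals has probability below $\delta/4$. Outside it, every such sum of conditional means is at most $60M\eta T$.

For the greedy arm this gives (5). For $z\in B\times\mathcal A$, the arm $(z,\sigma)$ has conditional mean at least $\sigma G_t(z)-\phi_t(z)-2\eta M$. When $z$ is known, this follows from the $\eta$-Markov property. When $z$ is unknown, both the payoff and $G_t(z)$ are zero. This gives (6). ■

Let $r_t=\mathbb E_{\hat\pi_t}\sum_{h:\,s_h\in C_t}\rho_t(s_h)$ be the expected bonus of the greedy policy.

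**Lemma 3** *On the event of Lemma 2, outside a further event of probability at most $\delta/4$, we have $\sum_tr_t\le6HW$.*

**Proof** Consider the potential

$$\Phi=\sum_z\ \sum_{l\ge\ell_z}f(l-R_z).$$

It is nonnegative and initially at most $3nK/\eta$. Collecting a run for $z$ in round $t$ lowers it by $\phi_t(z)$. Opening one raises it by at most $\phi_t(z)+\eta$.

Doubling a reserve from $R$ to $2R$ raises $\Phi$ by $R$. Since that pair last became known, its queue has fallen from length at least $R$ to zero, so at least $R$ of its runs were opened at price $1$. All doublings together therefore add at most $P$.

It follows that the prices of the collected runs add up to at most $3nK/\eta+\eta T+2P$. The price collected in round $t$, taken as zero if no run is collected, lies in $[0,1]$ and has conditional mean $r_t/(2H)$. By the Azuma–Hoeffding inequality, except with probability $e^{-2\Lambda}$,

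$$\sum_t\frac{r_t}{2H}\le\frac{3nK}{\eta}+\eta T+2P+\sqrt{T\Lambda}\le3W.\qquad■$$

**Proof of Theorem 2** A round uses at most two episodes, one backward pass through the model and one update of polynomially many experts. This gives the resource bounds. Assume the conclusions of the three lemmas, which hold together with probability at least $1-\delta$.

Theorem 1(a), inequality (5) and Lemma 3 give

$$\sum_t\big(V_t(s_1)-J(\hat\pi_t)\big)\le W+9HW.\tag{7}$$

Now let $\pi$ override only in $B$. By Lemma 1, Theorem 1(b) applies in every round. Since $\rho_t(s_h)\ge\phi_t(s_h,a_h)+\phi_t(s_h,d_h)$,

$$\sum_t\big(J(\pi)-V_t(s_1)\big)\le\mathbb E_\pi\sum_h\sum_tI_{h,t}\Big[(G_t-\phi_t)(s_h,a_h)+\mathbf 1_{h>1}(-G_t-\phi_t)(s_h,d_h)\Big]+4\eta HMT.$$

The expectation is over one episode of $\pi$, with the history of the learning process held fixed. Fix this episode and a step $h$ with $s_h\in B$. Then $I_{h,t}=1$ exactly when none of the first $h-1$ pairs belongs to $U_t$.

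A pair needs a queue of length $2^{i-1}$ to become known for the $i$th time. Counting the possible removal of its label, it therefore leaves $U$ at most $\log_2T+2$ times. So the rounds with $I_{h,t}=1$ form at most $H(\log_2T+2)$ intervals. Applying (6) to both terms on each interval, and summing over $h$, gives

$$\sum_t\big(J(\pi)-V_t(s_1)\big)\le2H^2(\log_2T+2)\,W+4\eta HMT.\tag{8}$$

Add (7) and (8), divide by $T$, and substitute $W=186H^2\eta T$. ■

Several ingredients of the algorithm are borrowed. Optimism at unknown pairs comes from R-max (Brafman & Tennenholtz 2002). The model update is the fixed share rule of Herbster and Warmuth (1998). Fitting a distribution by multiplicative updates against the tests that it fails follows Hardt and Rothblum (2010). Queues of samples that are used once appear in Mandel et al. (2016), and control by queue lengths appears in Tassiulas and Ephremides (1992).

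The closest earlier aim is that of Whitehead and Ballard (1991), whose agent detects and avoids aliased observations in deterministic tasks. McCallum (1996) uses statistical tests to refine a state representation. Neither gives a polynomial guarantee for general stochastic environments. Finite-sample analyses of learning with abstract actions take the SMDP structure as given (Fruit & Lazaric 2017; Jonsson et al. 2026). Committed Q-learning (Eberhard, Vernade, & Muehlebach 2026) keeps its choice until the observation changes, and converges under a robustness condition on the whole environment. General results for partial observability depend on a rank parameter or on the number of hidden states, and on conditions such as realizability or informative observations (Jiang et al. 2017; Liu et al. 2022; Golowich, Moitra, & Rohatgi 2022). They pursue full optimality, which is a stronger goal than ours, and do not give polynomial running times.

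### 5.3 Approximately Markov labels

A longer execution of the algorithm is less tolerant, and may discard a useful label that is only nearly Markov. The right tolerance need not be known in advance.

**Theorem 3** *For processes of depth $H$, there is a polynomial-time algorithm that uses $\tilde O(H^8nK/\epsilon^2)$ episodes and, with probability at least $1-\delta$, returns a policy of value at least*

$$J^*(B_\alpha)-\epsilon-\tilde O(H^4)\,\alpha$$

*simultaneously for all $\alpha\in[0,1]$.*

**Proof** Put $\Lambda=\ln(16nKT^2/\delta)$, and take $T$ to be a power of four just large enough that Theorem 2 applies with error at most $\epsilon/2$. Execute the algorithm with $T,T/4,T/16,\dots$ rounds, keeping the same $\Lambda$, for as long as $\eta\le1$. Each execution fails with probability at most $\delta/(2T)$, and $\eta$ doubles from one to the next. Estimate all the resulting values to within $\epsilon/4$, with failure probability $\delta/2$, and return the best policy.

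If $\alpha$ is below the smallest $\eta$, the first execution gives the claim. If it is between the smallest and the largest, some execution has $\alpha\le\eta\le2\alpha$, and $B_\alpha\subseteq B_\eta$. Otherwise $\alpha>1/2$ and the claim is trivial. ■

### 5.4 Long abstract actions

Theorem 2 does not depend on the time between labels, but $H$ counts every label that is seen. A controller crossing a featureless region may produce a great many labels between two decisions. The next result replaces $H$ by the number of times that the competing policy changes controllers.

**Theorem 4** *Consider a labeled process without side observations, in which labels may recur and the expected number of steps under every policy is at most $L$. Given $L$, $D\ge1$, $\epsilon$ and $\delta$, there is an algorithm that, with probability at least $1-\delta$, returns a policy of value at least $J(\pi)-\epsilon$ for every $\pi$ that overrides only at Markov labels and at most $D$ times. The number of episodes is polynomial in $n$, $K$, $D$, $1/\epsilon$, $\log L$ and $\log(1/\delta)$. So is the computation, apart from constant work per step executed.*

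**Proof** For a large absolute constant $c'$, put

$$\kappa=\Big\lceil c'\ln\frac{2nKDL}{\epsilon\delta}\Big\rceil,\qquad m=\Big\lceil\frac{8D\kappa}{\epsilon}\Big\rceil+1,\qquad H=(D+1)nKm,\qquad F=nK\kappa+1.$$

Keep a rate $\theta(s,d)$ for each pair, initially $1$. The rates define a *thinned* process of depth $H$:

1. The first step is shown to the agent. A later emission $(s,d)$ is shown with probability $\theta(s,d)$, using an independent coin. Hidden steps accept the default, and are reported as side observations at the next shown step.
2. The $h$th shown step has label $(h,s,d,k)$, where $k$ counts earlier overrides. Once $k=D$, the default is enforced.
3. If an $(H+1)$st step would be shown, the episode *overflows*, and this counts as a win.

If $b$ is Markov, then so is $(h,b,d,k)$. Its thinned runs are determined by the label, the action, an original run from $b$ and independent coins.

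In each phase, apply Theorem 2 to the thinned process with accuracy $\epsilon/2$ and failure probability $\delta/(4F)$. Execute the resulting policy for $N=\lceil4\kappa/\epsilon\rceil$ trial episodes. If none overflows, return the policy, together with its thinning. Otherwise take one that overflowed, and cut its shown steps $2,\dots,H+1$ after each override. This leaves at most $D+1$ stretches, so some pair $(s,d)$ is shown $m$ times in one stretch. Halve its rate and begin a new phase. Stop after at most $F$ phases.

For Markov $b$, let $q$ be the probability that a run from $(b,d)$ never emits $(b,d)$ again. Let $\psi$ be the probability that it contains no later *shown* emission of $(b,d)$, ignoring overflow. The Markov property gives $\psi=q+(1-q)(1-\theta)\psi$, so

$$\psi=\frac{q}{q+\theta(1-q)}.$$

Halving $\theta$ thus at most doubles $\psi$. There are four failure events.

1. Some application of Theorem 2 fails. This has probability at most $\delta/4$.
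2. A policy that overflows with probability above $\epsilon/4$ passes its trials. This has probability at most $Fe^{-\kappa}$.
3. In a trial, a pair with a Markov label and $\psi>\epsilon/(8D)$ is shown $m$ times in one stretch. After a given showing, the chance of $m-1$ more without an intervening override is at most $(1-\psi)^{m-1}\le e^{-\kappa}$. The event therefore has probability at most $FNHe^{-\kappa}$.
4. A pair with rate at most $2^{-\kappa}$ is shown in a trial. This has probability at most $FNL\,2^{-\kappa}$.

For large $c'$ these probabilities add up to at most $\delta$. Suppose that none of the events occurs. Then each rate is halved at most $\kappa$ times, so a policy is returned within $F$ phases. Moreover, each pair with a Markov label has either $\theta=1$ or $\psi\le\epsilon/(4D)$.

We can now imitate $\pi$ in the final thinned process. If $\pi$ would override at a hidden emission $(b,d)$, accept defaults until $(b,d)$ is next shown. Make the override there, and erase the wait from the history given to $\pi$. The side observations make this a legal policy, and it overrides only at Markov labels.

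The run after a delayed override has the same distribution as it would have had without the delay. By induction on the overrides, the erased history can be coupled with that of $\pi$ until a wait fails or the episode overflows. There are at most $D$ waits, and each fails with probability at most $\epsilon/(4D)$. Overflow counts as a win. The imitation therefore has value at least $J(\pi)-\epsilon/4$.

The returned policy consequently has value at least $J(\pi)-3\epsilon/4$ in the thinned process. Overflow accounts for at most $\epsilon/4$ of this, and the rest comes from wins in the original process. ■

For a discounted MDP, $L=O(1/(1-\beta))$. The number of episodes then grows only polylogarithmically with the effective horizon, although the episodes themselves become longer.

## 6 Discussion

This paper shows that the states of a useful SMDP need not be identified before learning begins. An agent can trust every label at first and lengthen its abstract actions when a label's predictions fail. It may never discover which labels are Markov, and it may go on relying on some that are not. Theorem 1 ensures that the errors that remain cannot conceal a much better policy in the true SMDP.

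Three assumptions deserve attention. First, the environment must reset between episodes. Second, controllers must be enterable in any machine state, and $K$ counts all such states, including the call stacks of hierarchical machines. Third, a Markov label must make *all* later labels independent of the past. An irrelevant feature with long memory can violate this, even when some subset of the labels forms a valid SMDP by itself. Whether that weaker condition permits learning in polynomial time is open.

The bounds also leave room for improvement. They depend on the number of all labels, and the power of $H$ is unlikely to be the right one. They concern the returned policy and do not limit the reward lost during learning, when uninterrupted runs can be costly. It would be interesting to know whether a polynomial-time method can attain regret of order $\sqrt T$ against the hidden SMDP, with polynomial dependence on the other parameters.
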